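# Scaling the annealed MALA by coupling

Claude

*Autonomous unpublished manuscript*

### A short proof of the diffusion limit and of the tuning rules

**Abstract** Boisvert-Beaudry and Bédard (2022) gave three scaling theorems for the annealed Metropolis-adjusted Langevin algorithm (MALA). The central one yields an optimal acceptance rate of 0.234 through a diffusion limit. We give a short, self-contained treatment of all three. When the first component is left out of the accept/reject decision, the noise it accumulates is exactly a Brownian motion read on a random clock. The diffusion limit then follows from the inequalities of Doob and Gronwall, without generators, tightness criteria or an invariance principle. The two theorems with a fixed interpolation parameter need only a Lipschitz log-density gradient. The third fails as printed in a boundary case, and we prove its sharp form.

**Keywords** Coupling · Diffusion limit · Markov chain Monte Carlo · Metropolis-adjusted Langevin algorithm · Optimal scaling

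**Mathematics Subject Classification (2020)** 60J22 · 60F17 · 65C05

## 1 Introduction

Markov chain Monte Carlo methods are often run on high-dimensional targets, where their performance depends heavily on the step size. Optimal scaling theory guides this choice by studying the sampler as the dimension $d$ grows.

Given a target density $\pi$ and a current state $x$, a Metropolis–Hastings sampler draws $y$ from a density $q(x,\cdot)$ and moves there with probability $\alpha(x,y)=1\wedge\frac{\pi(y)q(y,x)}{\pi(x)q(x,y)}$. The annealed MALA of Boisvert-Beaudry and Bédard (2022), hereafter BB, uses the candidate
$$Y=x+\sigma Z+\frac{\gamma\sigma^2}{2}\nabla\log\pi(x),\qquad Z\sim\mathcal N(0,I_d),\quad \gamma\in[1,2].\tag{1}$$
The usual MALA has $\gamma=1$, while $\gamma=0$ would give the random walk sampler (RWMH).

BB state three results for product targets. For fixed $\gamma>1$, the variance $\sigma^2$ should be of order $1/d$ (their Theorem 2). On that scale, the fastest limiting diffusion accepts 23.4% of candidates (Theorem 3). A variance of order $d^{-1/3}$ is possible if $\gamma$ approaches 1 quickly enough (Theorem 4). The first and third proofs use Taylor expansions of arbitrarily high order and of order six, respectively. The second is an outline of a generator argument modelled on Roberts et al. (1997) and Roberts and Rosenthal (1998), with the error terms omitted.

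Shorter routes to limiting acceptance rates are known. Beskos et al. (2013), Vogrinc and Kendall (2021) and Dobson et al. (2026) use reversibility to show that the mean of the log acceptance ratio is asymptotically minus half its variance. Our Proposition 1 is a version of their principle. It concerns a single iteration and does not give a limiting process.

The existing proofs of process limits rely on heavier tools. For RWMH, Durmus et al. (2017) prove tightness and identify a martingale problem, and Zanella et al. (2017) use Mosco convergence of Dirichlet forms. The closest arguments to ours are those of Mattingly et al. (2012) and Pillai et al. (2012), in a Hilbert space setting. They estimate the one-step drift and covariance, apply a martingale invariance principle, and conclude by continuity of the solution map of the limiting equation. We keep their last step, in the form of Gronwall's inequality.

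Our simplification concerns the noise. Removing one component from the acceptance ratio *inside an expectation* goes back to Roberts et al. (1997). We remove it from the *decision itself*, along the whole trajectory. The modified decision cannot see that component's Gaussian increment, so the increments it selects remain independent Gaussians. This is the optional skipping principle of Doob (1936). The Brownian motion is thus already present for finite $d$, and no functional limit theorem is needed. We are not aware of an earlier use of this construction in optimal scaling.

The acceptance ratio is studied in §2. The three theorems are stated in §3, numbered as in the manuscript version of BB, and §4 discusses the method. The appendices contain the proofs, which use only textbook results.

## 2 Approximating the acceptance ratio

Let $\pi(x)=\prod_{i=1}^d f(x_i)$, where $f=e^l$ is a positive density on $\mathbb R$. We assume throughout that

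**(H1)** $l$ is differentiable and $l'$ is Lipschitz, with constant $K$.

In §3.2 only, we also assume that

**(H2)** $l\in C^3$, $|l'''|$ is bounded by a polynomial, and all moments of $f$ are finite.

Both conditions are among the hypotheses of each of the three theorems of BB.

Under (H1), $f(x+u)\ge f(x)\exp\{ul'(x)-Ku^2/2\}$. Integrating over $x$ gives the known bound $\mathbb E_f[e^{ul'}]\le e^{Ku^2/2}$ for all real $u$ (see Altschuler and Chewi, 2024). Hence $l'$ has all moments under $f$. Since $l$ is not constant, $\mathcal I=\mathbb E_f[(l')^2]$ lies in $(0,\infty)$.

Consider one iteration in stationarity, with $X\sim\pi$ independent of $Z$, and with $Y$ as in (1). The parameters $\sigma$ and $\gamma$ may depend on $d$. Let $q^*$ be the one-dimensional proposal density, and put
$$p(x,y)=f(x)q^*(x,y),\qquad \xi_i=\log\frac{p(Y_i,X_i)}{p(X_i,Y_i)},\qquad R=\sum_{i=1}^d\xi_i .$$
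The $\xi_i$ are i.i.d. With $\varphi(u)=1\wedge e^u$, a 1-Lipschitz function, the expected acceptance rate is $a_d=\mathbb E[\varphi(R)]$.

### 2.1 Expanding one component

Write
$$h=Y_1-X_1,\qquad M=\frac{l'(X_1)+l'(Y_1)}2,\qquad \Delta=l'(Y_1)-l'(X_1),$$
and let $J=l(Y_1)-l(X_1)-hM$ be the error of the trapezoidal rule for $\int_{X_1}^{Y_1}l'$. Subtracting the two Gaussian exponents gives the exact formula
$$\xi_1=(1-\gamma)hM+J-\tfrac14\gamma^2\sigma^2M\Delta .\tag{2}$$

By (H1), $|\Delta|\le K|h|$ and $|J|\le Kh^2$. As $\sigma\to0$, we also have $h/\sigma\to Z_1$ and $M\to l'(X_1)$ in every $L^r$, $r<\infty$. Therefore, for fixed $\gamma$,
$$\xi_1/\sigma\longrightarrow(1-\gamma)Z_1l'(X_1)\quad\text{in }L^2.\tag{3}$$

### 2.2 Summing the components

A leading term such as (3) is enough to determine the acceptance rate.

**Proposition 1** *Let $W_i=w(X_i,Z_i)$, where $w$ is odd in its second argument and does not depend on $d$. Suppose that $\xi_1/\varepsilon_d\to W_1$ in $L^2$ for some positive $\varepsilon_d\to0$, and let $s=\mathbb E[W_1^2]^{1/2}$.*

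*(a) If $\varepsilon_d=d^{-1/2}$, then $a_d\to2\Phi(-s/2)$, where $\Phi$ is the standard normal distribution function, and*
$$R-d^{-1/2}\sum_{i=1}^dW_i\longrightarrow-\frac{s^2}2\quad\text{in }L^2.\tag{4}$$

*(b) If $d\varepsilon_d^2\to\infty$ and $s>0$, then $a_d\to0$.*

*Proof* See Appendix A.

## 3 Scaling the annealed MALA

Let $X(k)$ be the state of the sampler after $k$ iterations, with $X(0)\sim\pi$. By the Langevin diffusion with speed $\upsilon$, we mean the solution of
$$x(t)=x(0)+B(\upsilon t)+\frac\upsilon2\int_0^tl'(x(u))\,\mathrm du,\tag{5}$$
where $B$ is a standard Brownian motion independent of $x(0)\sim f$. Under (H1), Picard iteration gives a unique continuous solution for each path of $B$.

### 3.1 Choosing the proposal variance

Let $\beta_0$ be the smallest exponent such that $\sigma^2=\ell^2/d^\beta$ gives a positive limiting acceptance rate for all $\beta\ge\beta_0$.

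**Theorem 2** *Assume (H1). Fix $\gamma\in(1,2]$ and $\ell>0$, and let $\sigma^2=\ell^2/d^\beta$. Then*
$$\lim_{d\to\infty}a_d=\begin{cases}0,&0<\beta<1,\\ 2\Phi\big(-\ell(\gamma-1)\sqrt{\mathcal I}/2\big),&\beta=1,\\ 1,&\beta>1.\end{cases}$$
*In particular, $\beta_0=1$.*

*Proof* See §B.1.

On the critical scale, $\ell$ is chosen to maximize the speed of the limiting process. The next statement contains Theorem 3 of BB together with its detailed form, their Theorem B.7 and Corollary B.8.

**Theorem 3** *Assume (H1). Fix $\gamma\in(1,2]$ and $\ell>0$, and let $\sigma^2=\ell^2/d$. The process $\{X_1(\lfloor dt\rfloor);t\ge0\}$ converges weakly, in the Skorokhod topology, to the Langevin diffusion with speed*
$$\upsilon(\ell,\gamma)=2\ell^2\Phi\big(-\ell(\gamma-1)\sqrt{\mathcal I}/2\big).$$
*This speed has the unique maximizer $\hat\ell_\gamma=\hat s/\{(\gamma-1)\sqrt{\mathcal I}\}$, where $\hat s\approx2.38$. The corresponding limiting acceptance rate is $2\Phi(-\hat s/2)\approx0.234$.*

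*Proof* See §B.2.

### 3.2 Choosing the interpolation parameter

Now let $\gamma=1+d^{-\lambda_d}$ with $\lambda_d>0$. The relevant quantity is $c_d=d^{1/3-\lambda_d}$.

**Theorem 4** *Assume (H1) and (H2), and let $\sigma^2=\ell^2/d^{1/3}$ with $\ell>0$. If $c_d\to\infty$, then $a_d\to0$. If $c_d\to c<\infty$, then $a_d\to2\Phi(-s/2)>0$, where $s=\mathbb E[W_1^2]^{1/2}$ and*
$$W_1=-c\ell Z_1l'(X_1)-\ell^3\Big\{\tfrac1{12}Z_1^3l'''(X_1)+\tfrac14Z_1l'(X_1)l''(X_1)\Big\}.\tag{6}$$
*In general, $\liminf a_d>0$ if and only if $(c_d)$ is bounded.*

*Proof* See §B.3.

The criterion printed in BB is $\lim\lambda_d\ge1/3$. Theorem 4 confirms that the limiting rate is zero when $\lim\lambda_d<1/3$ and positive when $\lim\lambda_d>1/3$. It is also positive when $\lambda_d=1/3$ for large $d$, as in the rule that BB recommend.

The condition $\lambda_d\to1/3$ alone is not sufficient. If $\gamma=1+d^{-1/3}\log d$ for large $d$, then $\lambda_d\to1/3$, but $c_d=\log d$ and so $a_d\to0$. The proof in BB treats $d^{1/3-\lambda_d}$ as tending to 1 in this boundary case.

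## 4 Discussion

The proof of Theorem 3 needs the leading term (3), one cancellation in the drift, and the observation that the selected noise is Gaussian. Its process-level part uses only the inequalities of Doob and Gronwall. With $|\gamma-1|$ in place of $\gamma-1$, the same proof applies to $\gamma=0$. It therefore also gives the RWMH limit of Roberts et al. (1997) under (H1) alone.

As in BB, the target has product form and the chain starts in stationarity. The coupling uses Gaussian proposal noise and a Lipschitz drift, so it does not cover the nonsmooth targets that Durmus et al. (2017) treat for RWMH.

## A Appendix: Proofs of Section 2

Let $G\sim\mathcal N(-s^2/2,s^2)$ with $s>0$. Its density $g$ satisfies $e^ug(u)=g(-u)$. With $\varphi'(u)=e^u\mathbf 1\{u<0\}$, this gives
$$\mathbb E[\varphi'(G)]=\mathbb P(G>0)=\Phi(-s/2),\qquad \mathbb E[\varphi(G)]=2\Phi(-s/2).\tag{A.1}$$
The last identity also holds when $s=0$.

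*Proof of Proposition 1.* Exchanging $x$ and $y$ changes the sign of $\xi_1$ and turns the density $p$ into $e^{\xi_1}p$. Hence $\mathbb E[\xi_1;\xi_1>0]=-\mathbb E[\xi_1e^{\xi_1};\xi_1<0]$, and
$$\frac{\mathbb E[\xi_1]}{\varepsilon_d^2}=\mathbb E\Big[\frac{\xi_1(1-e^{\xi_1})}{\varepsilon_d^2};\ \xi_1<0\Big]\longrightarrow-\mathbb E[W_1^2;W_1<0]=-\frac{s^2}2 .$$
The limit holds because the integrand converges in probability and is bounded in absolute value by the uniformly integrable sequence $(\xi_1/\varepsilon_d)^2$. The last equality holds because $W_1$ is symmetric.

(a) The left side of (4) has mean $d\,\mathbb E[\xi_1]\to-s^2/2$. Its variance is at most $\mathbb E[(\sqrt d\,\xi_1-W_1)^2]\to0$, which proves (4). By the central limit theorem, $R$ converges in law to $G$, and (A.1) gives the limit of $a_d$.

(b) The variable $R/(d\varepsilon_d^2)$ has mean tending to $-s^2/2<0$ and variance $\mathcal O(1/(d\varepsilon_d^2))$. Thus $R\to-\infty$ in probability, and $a_d\to0$. □

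## B Appendix: Proofs of Section 3

### B.1 Order of the proposal variance

*Proof of Theorem 2.* We combine (3) with Proposition 1. For $0<\beta<1$, apply (b) with $\varepsilon_d=\sigma$. For $\beta=1$, apply (a) with $W_1=\ell(1-\gamma)Z_1l'(X_1)$. For $\beta>1$, apply (a) with $W_1=0$. □

### B.2 Diffusion limit and optimal tuning

In the setting of Theorem 3, put $s=\ell(\gamma-1)\sqrt{\mathcal I}$, $a=2\Phi(-s/2)$ and $\upsilon=\ell^2a$. Let $U$ be the independent uniform variable on $(0,1)$ used in the accept/reject step, and let $S=R-\xi_1$. The true decision, and the decision that ignores the first component, are
$$A=\mathbf 1\{U<e^R\},\qquad A^*=\mathbf 1\{U<e^S\}.$$
In one iteration, the first component moves by
$$A(Y_1-X_1)=\sigma Z_1A^*+\tfrac12a\sigma^2l'(X_1)+D,\tag{B.1}$$
where
$$D=\sigma Z_1(A-A^*)+\tfrac12\sigma^2l'(X_1)(\gamma A-a).$$
The first two terms of (B.1) will produce the noise and the drift in (5). The following lemma controls the frequency of $A^*=1$ and the remainder $D$.

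**Lemma B.1** *As $d\to\infty$,*
$$\mathbb E\big|\mathbb E[A^*\mid X]-a\big|\to0,\qquad \mathbb E\big|\mathbb E[D\mid X]\big|=o(\sigma^2),\qquad \mathbb E[D^2]=o(\sigma^2).$$

*Proof.* Given $(X,Z_1)$, the sum $\sum_{i\ge2}Z_il'(X_i)$ is a centred Gaussian variable. We may therefore write it as $-N\{\sum_{i\ge2}l'(X_i)^2\}^{1/2}$, with $N$ standard normal and independent of $(X,Z_1)$. If the sum of squares vanishes, we take $N=Z_2$.

Let $G=sN-s^2/2$. By (3), (4) and the law of large numbers, both $R-G$ and $S-G$ tend to 0 in probability. The first claim follows, since $\mathbb E[A^*\mid X]=\mathbb E[\varphi(S)\mid X]$ and $\mathbb E[\varphi(G)\mid X]=a$.

Next, write
$$\varphi(R)-\varphi(S)=\xi_1\int_0^1\varphi'(S+u\xi_1)\,\mathrm du .$$
The law of $G$ is fixed and has no atom. With probability tending to 1, the variables $R$, $S$ and $G$ thus lie on the same side of 0, where $\varphi'$ is 1-Lipschitz. The integral therefore differs from $\varphi'(G)$ by a bounded variable that tends to 0 in probability. Integrating out $U$ and using (3), we obtain
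$$\begin{aligned}\frac{\mathbb E[D\mid X,Z]}{\sigma^2}&=Z_1\frac{\varphi(R)-\varphi(S)}\sigma+l'(X_1)\frac{\gamma\varphi(R)-a}2\\&=l'(X_1)\Big\{(1-\gamma)Z_1^2\varphi'(G)+\frac{\gamma\varphi(G)-a}2\Big\}+o_{L^1}(1).\end{aligned}$$
By independence and (A.1), the conditional mean of the braces given $X$ is
$$(1-\gamma)\frac a2+\frac{\gamma a-a}2=0 .$$
This proves the second claim.

Finally, $\mathbb P(A\ne A^*\mid X,Z)=|\varphi(R)-\varphi(S)|\le|\xi_1|$. Hence, by (3),
$$\mathbb E[D^2]\le2\sigma^2\,\mathbb E[Z_1^2|\xi_1|]+2\sigma^4\mathcal I=\mathcal O(\sigma^3).\qquad\square$$

*Proof of Theorem 3.* Fix $T>0$. We write $Z(k)$, $U(k)$, $A^*(k)$ and $D(k)$ for the variables attached to the transition from $X(k)$ to $X(k+1)$.

**Step 1: the noise is exactly Brownian.** Let $\mathcal G_k$ be generated by $X(0)$ and all the variables $Z_i(j)$ and $U(j)$ with $j\le k$, except $Z_1(k)$. Then $A^*(k)$ is $\mathcal G_k$-measurable, while $Z_1(k)$ is independent of $\mathcal G_k$.

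List as $\kappa_1<\kappa_2<\cdots$ the indices $k$ for which $A^*(k)=1$ or $k\ge dT$. The second condition only serves to make the list infinite. Each $\kappa_j$ is a stopping time for $(\mathcal G_k)$. Summing over its possible values shows that $Z_1(\kappa_j)$ is standard normal and independent of $\mathcal G_{\kappa_j}$. Both $X(0)$ and the $Z_1(\kappa_i)$ with $i<j$ are $\mathcal G_{\kappa_j}$-measurable. The variables $\sigma Z_1(\kappa_j)$ are therefore i.i.d. $\mathcal N(0,\sigma^2)$ and independent of $X(0)$.

Place their partial sums at the times $0,\sigma^2,2\sigma^2,\dots$ and interpolate with independent Brownian bridges. This gives a standard Brownian motion $B$, independent of $X(0)$, such that for $n\le dT$,
$$\sum_{k<n}\sigma Z_1(k)A^*(k)=B(\tau_n),\qquad\text{where }\ \tau_n=\sigma^2\sum_{k<n}A^*(k).$$
Let $x_d(t)=X_1(\lfloor dt\rfloor)$. Since $a\sigma^2=\upsilon/d$, summing (B.1) gives, for $t\le T$,
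$$x_d(t)=x_d(0)+B(\tau_{\lfloor dt\rfloor})+\frac\upsilon2\int_0^{\lfloor dt\rfloor/d}l'(x_d(u))\,\mathrm du+\sum_{k<\lfloor dt\rfloor}D(k).\tag{B.2}$$

**Step 2: the errors vanish.** Let $V$ stand for either $D$ or $\sigma^2(A^*-a)$. The variables $V(k)-\mathbb E[V(k)\mid X(k)]$ are martingale differences. Stationarity and Doob's $L^2$ inequality give
$$\mathbb E\Big[\max_{n\le dT}\Big|\sum_{k<n}V(k)\Big|\Big]\le dT\,\mathbb E\big|\mathbb E[V\mid X]\big|+2\big(dT\,\mathbb E[V^2]\big)^{1/2}.$$
Since $d\sigma^2=\ell^2$, the right side tends to 0 by Lemma B.1. Thus the last sum in (B.2) and the clock error $\tau_{\lfloor dt\rfloor}-\upsilon t$ both tend to 0 in probability, uniformly on $[0,T]$.

**Step 3: comparing the paths.** Let $x$ solve (5) with this $B$ and with $x(0)=x_d(0)$. Subtracting (5) from (B.2) gives
$$|x_d(t)-x(t)|\le e_d+\frac{\upsilon K}2\int_0^t|x_d(u)-x(u)|\,\mathrm du,\qquad t\le T,$$
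where
$$e_d=\sup_{t\le T}|B(\tau_{\lfloor dt\rfloor})-B(\upsilon t)|+\max_{n\le dT}\Big|\sum_{k<n}D(k)\Big|+\frac\upsilon{2d}\sup_{t\le T}|l'(x(t))| .$$
The pair $(B,x)$ has continuous paths, and its law does not depend on $d$. Step 2 therefore shows that $e_d\to0$ in probability. By Gronwall's inequality,
$$\sup_{t\le T}|x_d(t)-x(t)|\le e_d\,\exp(\upsilon KT/2)\longrightarrow0\quad\text{in probability}.$$
As $T$ is arbitrary, the weak convergence follows.

**Step 4: maximizing the speed.** We have $\upsilon=2s^2\Phi(-s/2)/\{(\gamma-1)^2\mathcal I\}$. The function $s^2\Phi(-s/2)$ is strictly log-concave on $(0,\infty)$ and vanishes at both ends, so it has a unique maximizer $\hat s$. Numerically, $\hat s\approx2.38$. By Theorem 2, the limiting acceptance rate there is $2\Phi(-\hat s/2)\approx0.234$. □

### B.3 Decay of the interpolation parameter

*Proof of Theorem 4.* The trapezoidal error formula and the mean value theorem give $J=-h^3l'''(\eta)/12$ and $\Delta=hl''(\tilde\eta)$, for some $\eta,\tilde\eta$ between $X_1$ and $Y_1$. Hence, pointwise,
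$$J/\sigma^3\to-Z_1^3l'''(X_1)/12,\qquad \Delta/\sigma\to Z_1l''(X_1).$$
By (H1) and (H2), both sequences are dominated by a fixed polynomial in $|X_1|$ and $|Z_1|$. They therefore converge in every $L^r$, $r<\infty$. With $\sigma=\ell d^{-1/6}$, formula (2) reads
$$\sqrt d\,\xi_1=-c_d\,\ell\,\frac h\sigma M+\ell^3\Big\{\frac J{\sigma^3}-\frac{\gamma^2}4M\frac\Delta\sigma\Big\},$$
and the expression in braces is bounded in $L^2$.

If $c_d\to c<\infty$, then $\gamma\to1$ and $\sqrt d\,\xi_1$ converges in $L^2$ to (6), which is odd in $Z_1$. Proposition 1(a) gives $a_d\to2\Phi(-s/2)$.

If $c_d\to\infty$, take $\varepsilon_d=c_d/\sqrt d\le d^{-1/6}$. Then $\xi_1/\varepsilon_d\to-\ell Z_1l'(X_1)$ in $L^2$ and $d\varepsilon_d^2\to\infty$. Proposition 1(b) gives $a_d\to0$.

Both arguments apply along subsequences, and every subsequence of $(c_d)$ has a further subsequence converging in $[0,\infty]$. Hence $\liminf a_d>0$ exactly when $(c_d)$ is bounded. □
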